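# The most efficient way to combine the heights of a B-plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-plot of Ducharme and Ledwina displays the standardized empirical process as a row of bars. Their test of a simple hypothesis, like the Kolmogorov–Smirnov and Anderson–Darling tests, is nondecreasing in the absolute heights of the bars. We find the largest intermediate efficiency that a test of this kind can have, along local alternatives satisfying a standard tail condition. One explicit test attains this bound in all these directions at once. Its statistic is the integrated squared slope of the least concave majorant of the unstandardized heights, and it is also a sum of squared bars with data driven weights. The test matches the Neyman–Pearson efficiency exactly when the score of the alternative is monotone. With $N$ cells, $N\to\infty$ and $N\le n$, the statistic is asymptotically normal under the null hypothesis, with centring $(\pi^2/6)\log N$. A counterpart of the efficiency result, on a fixed grid, is given for testing Gaussianity.

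## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a continuous cumulative distribution function (CDF) $F$, and let $F_0$ be a continuous model for $F$. Ducharme & Ledwina (2022) assess the model through a *B-plot*, whose bars are the standardized differences between $F_0$ and the empirical CDF at dyadic quantiles of $F_0$. Their global test adds up a data driven number of squared bars. They set aside the score statistic, which uses the inverse covariance matrix, because its components cannot be read off the plot.

This choice raises two questions. How much efficiency must be given up if the evidence against the model is to grow with the heights of the bars? And is there a best way to combine these heights?

Some partial answers are known. Borovkov & Sycheva (1968) found the best weight within a class of supremum statistics. Berk & Jones (1979) gave a test that dominates all weighted Kolmogorov–Smirnov tests in Bahadur's sense. A quadratic statistic can be tuned to one known alternative through its leading eigenfunction; see Gregory (1980) and Nikitin (1995). Ćmiel, Inglot & Ledwina (2020) computed the intermediate efficiencies of weighted supremum statistics and of the integral Anderson–Darling statistic, and neither type dominates the other. Data driven Neyman tests are efficient against smooth alternatives (Inglot & Ledwina, 1996), but they use signed contrasts. We know of no earlier bound for the whole class of tests that increase with the heights, nor of a test that dominates this class.

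In the present work we obtain both. Section 2 treats a simple null hypothesis, and its main results are Propositions 3 and 4. Under a tail condition on the local alternatives, they show that a single test is at least as efficient as every test in the class, even one designed with knowledge of the alternative. For a change of scale in the Gaussian model its efficiency is $0.80$, against $0.27$ for the Anderson–Darling test and at most $0.46$ for the test of Ducharme and Ledwina. Section 3 treats the Gaussian model with estimated parameters. Proofs are in Appendix A.

## 2. The case of a simple null hypothesis

### 2.1. B-plot and height tests

Consider $\mathbb H_0:F=F_0$. Put $\sigma(p)=(p(1-p))^{1/2}$ and $H=F\circ F_0^{-1}$. The comparison curve is
$$\mathrm{CC}(p)=\frac{p-H(p)}{\sigma(p)},\qquad p\in(0,1).$$
Its estimate $\widehat{\mathrm{CC}}$ is obtained on replacing $F$ by the empirical CDF $\hat F_n$.

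Let $N\ge2$ be a power of 2, and put $p_j=j/N$ and $\sigma_j=\sigma(p_j)$. The bars and their unstandardized versions are
$$Z_j=n^{1/2}\,\widehat{\mathrm{CC}}(p_j),\qquad y_j=\sigma_jZ_j,\qquad j=1,\dots,N-1,$$
with $y_0=y_N=0$. The null covariance matrix $\Lambda$ of $Z$ has the positive entries $\Gamma(p_i,p_j)/(\sigma_i\sigma_j)$, where $\Gamma(p,q)=\min(p,q)-pq$.

We call a possibly randomized test $\phi$ a *height test* if $\phi(x)\le\phi(x^*)$ whenever the samples $x$ and $x^*$ satisfy
$$|\widehat{\mathrm{CC}}_x(p)|\le|\widehat{\mathrm{CC}}_{x^*}(p)|\quad\text{for all }p\in(0,1).$$

No grid is imposed here. The class contains all weighted two-sided Kolmogorov–Smirnov, Cramér–von Mises and $L^q$ tests, and all monotone combinations of their $p$-values. It also contains the test of Ducharme and Ledwina; see Section 2.5.

### 2.2. A $\chi^2$-type statistic with data driven weights

Let $\mathcal H$ be the Hilbert space of absolutely continuous $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\|g\|^2=\int_0^1g'^2<\infty$. Its reproducing kernel is $\Gamma$, so $|g|\le\|g\|\sigma$. Moreover, $g/\sigma\to0$ at both endpoints. For $f\in\mathcal H$, let $f^\sharp$ be the least concave majorant of $|f|$, and set
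$$\|f\|_*=\|f^\sharp\|.$$

For $z\in\mathbb R^{N-1}$, let $g_z\in\mathcal H$ be the polygon with values $\sigma_jz_j$ at the $p_j$. Then $\|g_z\|^2=z'\Lambda^{-1}z$. For $z=Z$ this is Pearson's statistic with $N$ equiprobable cells. We propose to reject $\mathbb H_0$ for large values of
$$\mathcal C_N=\|g_Z\|_*^2 .$$
To compute it, take the upper convex hull of the points $(p_j,|y_j|)$ and add up $(\text{rise})^2/\text{run}$ over its edges. This takes $O(N)$ operations.

For a nonzero vector of weights $w\ge0$, let $\lambda(w)$ be the largest eigenvalue of $\Lambda\,\mathrm{diag}(w)$.

**Proposition 1.** *For every sample,*
$$\mathcal C_N=\min_{z:\ |z_j|\ge|Z_j|\ \forall j}z'\Lambda^{-1}z
=\max_{w\ge0,\ w\ne0}\frac{\sum_jw_jZ_j^2}{\lambda(w)}
=\max_{c\ge0,\ c'\Lambda c\le1}\Big(\sum_jc_j|Z_j|\Big)^2. \tag{2.1}$$
*If $Z\ne0$, both maxima are attained by vectors supported on the vertices of the hull.*

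Thus the hull acts as a selection rule. It chooses the bars and their weights, with no penalty to calibrate.

### 2.3. Null distribution

Critical values of $\mathcal C_N$ do not depend on $F_0$ and can be simulated. The next result describes their size. For a standard Brownian motion $W$, put
$$M(a)=\sup_{t\ge0}\{|W(t)|-at\},\qquad Y(x)=e^xM(e^x).$$
By Brownian scaling, $Y$ is stationary.

**Proposition 2.** *Assume $\mathbb H_0$.*

*(a) Let $\mu=(2\log N)^{1/2}$ and $\delta=(N/n)^{1/2}$. For all $n$, $N$ and $x>0$,*
$$\mathrm{pr}\Big(\mathcal C_N^{1/2}>\mu+\{2x(1+2\mu\delta)\}^{1/2}+\delta x/3\Big)\le e^{-x}.$$

*(b) If $N\to\infty$ and $N\le n$, then*
$$\frac{\mathcal C_N-(\pi^2/6)\log N}{(\log N)^{1/2}}$$
*converges in law to a centred normal variable with variance $8\int_0^\infty\mathrm{cov}(Y(0),Y(x))\,dx\in(0,\infty)$.*

Without absolute values, the analogue of $\mathcal C_N$ is a $\bar\chi^2$ statistic of order restricted inference (Robertson, Wright & Dykstra, 1988). Its ungrouped version is asymptotically normal with mean $\log n$ and variance $3\log n$ (Groeneboom & Pyke, 1983). That one-sided theory rests on exchangeable increments, which the heights do not have.

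### 2.4. The best efficiency of a height test

We use the intermediate approach of Kallenberg (1983). A *path* with direction $A\in\mathcal H\setminus\{0\}$ is a sequence of comparison CDFs
$$H_n(p)=p-\vartheta_nA_n(p),\qquad \|A_n-A\|\to0,\quad\vartheta_n\to0,\quad\tau_n=n^{1/2}\vartheta_n\to\infty,$$
where $A_n\in\mathcal H$. Its score is $-A'$.

Put $\alpha_n(r)=\exp(-r\tau_n^2/2)$, and consider a family of tests indexed by sample size and level.

- The family has *slope at most $s$* if its power at level $\alpha_n(r)$ tends to 0 for every $r>s$.
- It has *slope at least $s$* if this power tends to 1 for every $r\in(0,s)$.

The Neyman–Pearson test has slope $\|A\|^2$; see Lemma 2. The *efficiency* of a family is its slope divided by $\|A\|^2$.

Our tail condition has the form used in Theorem 2 of Ćmiel, Inglot & Ledwina (2020). For some $C<\infty$, some $\varpi\in[0,1/2)$ and all large $n$,
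$$|A_n(p)|\le C\{p(1-p)\}^{1-\varpi}\ \text{ on }(0,1),\qquad\text{and}\qquad \vartheta_nn^\varpi\to0. \tag{T}$$
It holds with $\varpi=0$ when the $A_n'$ are uniformly bounded. By Hölder's inequality, it also holds for Gaussian location, Gaussian scale and Lehmann paths when $\vartheta_n=O(n^{-\epsilon})$ for some $\epsilon>0$.

**Proposition 3.** *On a path satisfying* (T), *every family of height tests has slope at most $\|A\|_*^2$. The tests may depend on the path.*

**Proposition 4.** *On any path, the test based on $\mathcal C_N$ has slope at least $\|A\|_*^2$, provided that*
$$N\to\infty,\qquad\log N=o(\tau_n^2),\qquad N\vartheta_n^2\to0. \tag{G}$$

**Remark 1.** Condition (G) can be met without knowing the path. With $L=\log(1/\alpha)$, take for $N$ the largest power of 2 not exceeding $\max\{2,\min(L,(n/L)^{1/2})\}$. Then (G) holds at every level $\alpha_n(r)$. Hence, on every path satisfying (T), this one test has the largest efficiency possible for a height test, namely
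$$\frac{\|A\|_*^2}{\|A\|^2}=\frac{\int_0^1\{(A^\sharp)'\}^2}{\int_0^1A'^2}. \tag{2.2}$$

**Remark 2.** By Lemma 1 below, (2.2) equals 1 if and only if $|A|$ is concave. A nonzero concave $|A|$ has no zero in $(0,1)$, so this happens if and only if the score is monotone. Shifts of log-concave densities and Lehmann alternatives are examples.

### 2.5. Comparison with existing tests

For $d=1,3,7,\dots,N-1$, let $\mathcal P_d$ be the sum of the squared bars at the multiples of $1/(d+1)$. Let $d_a$ be the smallest maximizer of $\mathcal P_d-ad$, and let $\mathcal M=\max_j|Z_j|$. Ducharme & Ledwina (2022) set $R=d_a$ if $\mathcal M\le m$ and $R=d_0$ otherwise, and reject when $\mathcal P_R>c$. The constants $a,m,c$ are chosen so that each of the events $\{d_a>1\}$, $\{\mathcal M>m\}$ and $\{\mathcal P_R>c\}$ has null probability at most $\alpha$.

**Proposition 5.** *The test based on $\mathcal P_R$ is a height test. Under* (G), *its slope is at most $\frac32\sup_p\{A(p)/\sigma(p)\}^2$.*

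In our normalization, the slope formulas of Ćmiel, Inglot & Ledwina (2020) are:

- $4\sup A^2$ for the Kolmogorov–Smirnov test (KS);
- $\sup(A/\sigma)^2$ for the truncated Eicker–Jaeschke test (EJ);
- $2\int(A/\sigma)^2$ for the Anderson–Darling test (AD).

Table 1 evaluates these formulas, the bound of Proposition 5 and (2.2). There $\Phi$ and $\varphi$ are the standard normal CDF and density, and $x=\Phi^{-1}(p)$.

| Direction | $A(p)$ | KS | EJ | AD | $\mathcal P_R$ | $\mathcal C_N$ |
|---|---|---|---|---|---|---|
| Gaussian location | $\varphi(x)$ | 0.64 | 0.64 | 0.96 | $\le0.96$ | 1 |
| Lehmann | $-p\log p$ | 0.54 | 0.65 | 0.81 | $\le0.98$ | 1 |
| Gaussian scale | $x\varphi(x)$ | 0.12 | 0.30 | 0.27 | $\le0.46$ | 0.80 |

*Table 1. Efficiencies relative to the Neyman–Pearson test.*

In the last row, $A^\sharp$ is constant for $|x|\le1$ and equals $|A|$ elsewhere. Hence (2.2) equals $\int_1^\infty(x^2-1)^2\varphi(x)\,dx=2\{\varphi(1)+\Phi(-1)\}$.

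### 2.6. Subsets of bars chosen after seeing the plot

The acceptance regions of Ducharme and Ledwina apply to subsets of bars fixed in advance. Monotonicity in the heights allows a free choice, by an argument of Scheffé's type; compare Goeman & Solari (2011).

Let $\mathcal C_N(J)$ be the statistic computed after setting the bars outside $J$ to zero. Let $k(n,\alpha)$ be a level $\alpha$ critical value of $\mathcal C_N$.

**Proposition 6.** *For every continuous $F$ and every $n$, the following holds with probability at least $1-\alpha$. Each set $J$ with $\mathcal C_N(J)>k(n,\alpha)$ contains an index $j$ such that $\mathrm{CC}(p_j)$ is nonzero and has the sign of $Z_j$.*

## 3. Composite null hypothesis

Consider the Gaussian model with unknown mean and variance, estimated by their maximum likelihood estimators $\bar X$ and $S^2$. The bars are now positive multiples of
$$\tilde y_j=n^{1/2}\{p_j-\hat F_n(\bar X+S\,\Phi^{-1}(p_j))\}.$$
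By invariance, paths may be defined with $F_0=\Phi$.

With $x=\Phi^{-1}(p)$, the functions $\rho_1(p)=\varphi(x)$ and $\rho_2(p)=2^{-1/2}x\varphi(x)$ are orthonormal in $\mathcal H$. Let $\Pi$ be the projection onto their orthogonal complement $\mathcal H_0$. Then $\|\Pi A\|^2$ is the efficient information in direction $A$.

Let $\Sigma$ be the matrix of the reproducing kernel of $\mathcal H_0$ on the grid. It is nonsingular, since no nonzero polygon is a linear combination of $\rho_1$ and $\rho_2$. Following (2.1), define
$$e_N(v)=\min\{z'\Sigma^{-1}z:\ |z_j|\ge|v_j|\text{ for all }j\},$$
and write $e_N[A]$ for its value at $v_j=(\Pi A)(p_j)$.

**Proposition 7.** *(a) Fix $N$ and a path. Every family of tests that are nondecreasing functions of $|\tilde y_1|,\dots,|\tilde y_{N-1}|$ has slope at most $e_N[A]$. The test based on $e_N(\tilde y)$ attains this slope.*

*(b) As $N\to\infty$, $e_N[A]$ increases to*
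$$\min\{\|g\|^2:\ g\in\mathcal H_0,\ |g|\ge|\Pi A|\}.$$
*This limit equals $\|\Pi A\|^2$ if the score $b(x)=-A'(\Phi(x))$ has a convex or concave derivative.*

In particular, the loss against the skewness score $x^3-3x$ vanishes as the grid is refined.

## 4. Discussion

For a simple hypothesis and under (T), formula (2.2) gives the exact price of basing a test on the heights of a B-plot. Nothing is lost for monotone scores. For other scores, a height test can do no better than the Neyman–Pearson test does in the direction $A^\sharp$, in which the valleys of $|A|$ have been filled. The further losses of the tests in Table 1 are avoidable.

These comparisons concern levels tending to zero. They do not order the powers at a fixed level and sample size, and we report no simulations. In the composite case the grid is fixed while $n\to\infty$, and the minimization defining the statistic is not convex.

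## Appendix A. Proofs

We write $\vartheta$ and $\tau$ for $\vartheta_n$ and $\tau_n$, and put $\bar p=\min(p,1-p)$. Let $E_n$ be the empirical CDF of $n$ independent uniform variables, and put $u(p)=n^{1/2}(p-E_n(p))$. Samples can all be generated from these variables by quantile transformation. For a comparison CDF $G$, the process $n^{1/2}\sigma\,\widehat{\mathrm{CC}}$ is then
$$y^G(p)=n^{1/2}\{p-E_n(G(p))\}=n^{1/2}(p-G(p))+u(G(p)). \tag{A.1}$$
Since $u(p)/(1-p)$ is a martingale with variance $p/(1-p)$, Kolmogorov's inequality and symmetry give
$$\mathrm{pr}\Big(\sup_{\bar p\le s}|u(p)|>x\Big)\le4s/x^2,\qquad s,x>0. \tag{A.2}$$

### A.1. Proof of Proposition 1

**Lemma 1.** *For $f\in\mathcal H$, the function $f^\sharp$ is the unique minimizer of $\|g\|$ over $g\in\mathcal H$ with $g\ge|f|$. Consequently $\|\cdot\|_*$ is a norm and $\|f\|_*\le\|f\|$.*

*Proof.* This is the classical obstacle problem. The constraint set is closed and convex and contains $|f|$, so it has a unique element $g$ of least norm.

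Suppose $g$ lies strictly below a chord between the endpoints of that chord. Replacing it there by the chord preserves the constraint and lowers the norm. So $g$ is concave, and $g\ge f^\sharp$.

Suppose $g$ exceeds an affine function $h\ge|f|$ somewhere. Then $\min(g,h)$ is feasible and has smaller norm. So $g\le f^\sharp$. $\square$

Linear interpolation at the grid does not increase $\|g\|$, and neither does passing to $|g|$. Also, $g_Z$ and $g_{|Z|}$ have the same majorant $g_Z^\sharp$. Lemma 1 therefore gives
$$\mathcal C_N=\min\{\|g\|^2:\ g\in\mathcal H,\ |g(p_j)|\ge|y_j|\text{ for all }j\}. \tag{A.3}$$
This proves the first equality in (2.1), with minimizer $z_j^*=g_Z^\sharp(p_j)/\sigma_j$.

For $w\ge0$ and $c\ge0$ we have
$$\sum_jw_jZ_j^2\le\sum_jw_jz_j^{*2}\le\lambda(w)\,\mathcal C_N,\qquad
\Big(\sum_jc_j|Z_j|\Big)^2\le(c'z^*)^2\le c'\Lambda c\ \mathcal C_N .$$

To get equality, assume $Z\ne0$, so that all $z_j^*>0$. Let $\nu_j\ge0$ be the drop in slope of $g_Z^\sharp$ at $p_j$, and put $c_j=\nu_j\sigma_j$. Since $g_Z^\sharp=\sum_j\nu_j\Gamma(\cdot,p_j)$, we have $\Lambda c=z^*$. Moreover $c_j>0$ only at vertices, where $z_j^*=|Z_j|$. Hence
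$$\sum_jc_j|Z_j|=c'\Lambda c=\mathcal C_N ,$$
and normalizing $c$ gives the last expression in (2.1).

Finally, take $w_j=c_j/z_j^*$. The nonnegative matrix $\Lambda\,\mathrm{diag}(w)$ has the positive eigenvector $z^*$ with eigenvalue 1, so $\lambda(w)=1$. Also $\sum_jw_jZ_j^2=\mathcal C_N$. $\square$

### A.2. Proof of Proposition 2

**Part (a).** For a concave $g$ with $g(0)=0$,
$$\int(g')_+^2=2\int_0^\infty\!\!\int(g'-a)_+\,dp\,da=2\int_0^\infty\sup_p\{g(p)-ap\}\,da. \tag{A.4}$$
Apply this to $g_Z^\sharp$. The supremum is then $\max_{0\le j\le N}(|y_j|-ap_j)$, which is at most
$$\max_j(y_j-ap_j)+\max_j(-y_j-ap_j).$$

The increments of $(y_j)$ are exchangeable. For partial sums $S_j$ of integrable exchangeable variables, Kac's formula (see Spitzer, 1956) states that $E\max_{0\le j\le N}S_j=\sum_{j=1}^NE(S_j)_+/j$. Hence the increasing part of $g_Z^\sharp$ contributes to $E\,\mathcal C_N$ at most
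$$\sum_{j=1}^N\frac{Ey_j^2}{jp_j}=\sum_{j=1}^N\frac{1-p_j}{j}\le\log N .$$
The decreasing part is symmetric, so $E\,\mathcal C_N\le\mu^2$.

Put $h_j(p)=\{p_j-I(p\le p_j)\}/\sigma_j$. By (2.1), $\zeta=(n\mathcal C_N)^{1/2}$ is the supremum of $\sum_if(F_0(X_i))$ over the functions $f=\sum_j\pm c_jh_j$ with $c\ge0$ and $c'\Lambda c\le1$. These functions are centred. Their variance is at most 1, because $\Lambda$ has positive entries. They are constant on cells of length $1/N$, so $|f|\le N^{1/2}$.

For a separable class with these properties, the inequality of Bousquet (2002) states that
$$\mathrm{pr}\big(\zeta>E\zeta+\{2x(n+2N^{1/2}E\zeta)\}^{1/2}+N^{1/2}x/3\big)\le e^{-x}.$$
As $E\zeta\le n^{1/2}\mu$, part (a) follows.

**Part (b).** *Step 1: passage to the half-line.* For $g\in\mathcal H$, put $\tilde g(t)=(1+t)g(t/(1+t))$. This map preserves affine pieces and concavity. It also preserves the norm:
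$$\int_0^\infty\tilde g'^2\,dt=\int_0^1\Big(g'+\frac g{1-p}\Big)^2dp=\|g\|^2+\Big[\frac{g^2}{1-p}\Big]_0^1=\|g\|^2 .$$
The image of $g_Z^\sharp$ is nondecreasing. With $t_j=j/(N-j)$ and $\eta_j=y_j/(1-p_j)$, formula (A.4) gives
$$\mathcal C_N=2\int_0^\infty M_n(a)\,da,\qquad M_n(a)=\max_{0\le j<N}(|\eta_j|-at_j).$$

*Step 2: Gaussian approximation.* By Csörgő, Csörgő, Horváth & Mason (1986), on a suitable probability space there are Brownian bridges $\mathbb B_n$ such that
$$\sup_{1/n\le p\le1-1/n}\frac{n^{1/5}|u(p)-\mathbb B_n(p)|}{\{p(1-p)\}^{3/10}}=O_P(1).$$
Let $W=\tilde{\mathbb B}_n$, which is a Brownian motion, and let $\bar j=\min(j,N-j)$. We have $n\sigma_j^2\ge\bar j/2$, and $t_{j+1}-t_j\le4t_j/\bar j$ for $1\le j\le N-2$. The approximation, together with a union bound on Gaussian tails, gives $\Delta=O_P(1)$ such that
$$|\eta_j-W(t_j)|\le\Delta t_j^{1/2}\bar j^{-1/5},\qquad
\sup_{t_j\le t\le t_{j+1}}|W(t)-W(t_j)|\le\Delta t_j^{1/2}\bar j^{-1/5}, \tag{A.5}$$
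for $1\le j\le N-1$ and $1\le j\le N-2$, respectively.

Put $\ell=\log N$. By (A.5) and the laws of the iterated logarithm at 0 and $\infty$, there is $V\ge1$ with $V=O_P((\log\ell)^{1/2})$ such that, for all $j$ and $t$,
$$|\eta_j|\le Vt_j^{1/2},\qquad|W(t)|\le V\max\{N^{-1/2},\,t^{1/2},\,tN^{-1/2}\}.$$

Let $\mathcal A=[\ell^6N^{-1/2},\ell^{-6}N^{1/2}]$. We have $M_n(a)\le\min\{VN^{1/2},V^2/(4a)\}$, and $M_n(a)=0$ for $a\ge VN^{1/2}$. So the integral of $M_n$ outside $\mathcal A$ is $O_P(\log^2\ell)$.

Now let $a\in\mathcal A$, and work on the event $V\le\ell$. In the suprema defining $M(a)$ and $M_n(a)$ there are three ranges of times.

- Times $t>\ell^2a^{-2}$ give nonpositive values.
- Times $t<\ell^{-2}a^{-2}$ give values at most $V/(\ell a)$.
- The other times lie in $[\ell^{10}/N,N/\ell^{10}]$. There $\bar j\ge\ell^{10}/4$ for large $N$, so the errors in (A.5) are $O(\Delta/(\ell a))$.

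Thus $|M_n(a)-M(a)|=O((V+\Delta)/(\ell a))$ uniformly on $\mathcal A$. Integrating,
$$\mathcal C_N=2\int_{|x|\le\ell/2-6\log\ell}Y(x)\,dx+O_P(\log^2\ell). \tag{A.6}$$

*Step 3: the stationary process.* Doob's (1949) formula gives
$$\mathrm{pr}(Y(0)>y)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2y}.$$
Hence $Y(0)$ has all moments, and $EY(0)=\sum_k(-1)^{k-1}k^{-2}=\pi^2/12$.

For $x\ge0$, put $s=e^{-x}$ and define the independent variables
$$Y_1=\sup_{t\ge0}\{|W(s+t)-W(s)|-t\},\qquad Y_2=e^x\sup_{t\le s}\{|W(t)|-e^xt\}.$$
We have $|Y(0)-Y_1|\le s+\sup_{t\le s}|W(t)|$. By scaling, the nonnegative variable $Y(x)-Y_2$ is stochastically smaller than $\sup_{t\ge e^x}(|W(t)|-t)_+$. Both errors have $L^2$ norm $O(e^{-x/2})$. Therefore $\mathrm{cov}(Y(0),Y(x))=O(e^{-x/2})$.

The transition kernel of $|W|$ is stochastically monotone. Its values at finitely many times can thus be represented as nondecreasing functions of independent uniform variables, and so are associated. Association is preserved by nondecreasing maps and by limits. Hence the variables $Y(x)$ are associated, and so are the integrals $\int_i^{i+1}Y$. In particular the covariance function of $Y$ is nonnegative. It is also continuous and positive at 0, so its integral is positive.

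A stationary associated sequence with summable covariances satisfies the central limit theorem (Newman, 1980). Applying this to the integrals $\int_i^{i+1}Y$ in (A.6) proves (b). $\square$

### A.3. Proof of Proposition 3

**Lemma 2.** *Let $G_n(p)=p-\vartheta B_n(p)$ be CDFs with $B_n\in\mathcal H$ and $\limsup\|B_n\|^2<r$. Suppose that $\int B_n'^2\,I(\vartheta|B_n'|>\epsilon)\to0$ for each $\epsilon>0$. Then any tests of level $\alpha_n(r)$ have power tending to 0 under $G_n$.*

*Proof.* For $f\ge-1$, the quantity $(1+f)\log(1+f)-f$ lies in $[0,f^2]$ and is equivalent to $f^2/2$ at 0. Also $(1+f)\log^2(1+f)\le f^2$. So, under $G_n$, the log-likelihood ratio $L_n$ has mean $\tau^2(\|B_n\|^2+o(1))/2$ and variance $O(\tau^2)$.

Take $r^*$ with $\limsup\|B_n\|^2<r^*<r$. The power is at most
$$\mathrm{pr}_{G_n}(L_n>r^*\tau^2/2)+e^{r^*\tau^2/2}\alpha_n(r)\to0.\qquad\square$$

With $B_n=A_n$, the lemma bounds every slope by $\|A\|^2$. The region $\{L_n>r\tau^2/2\}$ has level $\alpha_n(r)$, and its power tends to 1 if $r<\|A\|^2$. This gives the Neyman–Pearson slope.

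Fix $r>\|A\|_*^2$ and height tests $\phi_n$ of level $\alpha_n(r)$. We construct finitely many alternatives to which Lemma 2 applies. With high probability, one of them will produce heights at least as large as those produced by $H_n$, at every $p$.

*Step 1: a boundary scale.* Put $\kappa=1/2-\varpi$ and $s=\tau^{-1/\kappa}$. By (T), $ns=(\vartheta n^\varpi)^{-1/\kappa}\to\infty$. Hence $t=s/\min\{\tau,(ns)^{1/2}\}$ satisfies
$$nt\to\infty,\qquad\tau t^\kappa\to0,\qquad\log(1/t)=O(\log\tau).$$

Fix $\gamma>0$ and an integer $K\ge1$. For $\bar p\ge t$, put
$$\psi(p)=\bar p^{1/2}\log(e\bar p/t),\qquad q=A_n^\sharp+\gamma\psi/\tau .$$
The bound in (T) is concave, so $A_n^\sharp\le C\bar p^{1-\varpi}$. Concavity also gives $|(A_n^\sharp)'|\le A_n^\sharp/\bar p$. Since $|\psi'|\le2\psi/\bar p$ and $\psi/\bar p\le2t^{-1/2}$, we get
$$|q'|\le2q/\bar p,\qquad\sup_{\bar p\ge t}\vartheta q/\bar p\le C\vartheta t^{-\varpi}+2\gamma(nt)^{-1/2}\to0. \tag{A.7}$$

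*Step 2: the alternatives.* For $k,l\in\{1,\dots,K\}$, let
$$I=[2^kt,\,1-2^lt],\qquad I^\circ=[2^{k+1}t,\,1-2^{l+1}t].$$
Let $\chi$ equal 1 on $I^\circ$ and $-1$ at the ends of $I$, and be linear in between. Define $B=\max(A_n,\chi q)$ on $I$ and $B=A_n$ elsewhere. Since $q\ge|A_n|$, the function $B$ is continuous, belongs to $\mathcal H$ and equals $q$ on $I^\circ$.

We have $|(\chi q)'|\le6q/\bar p$, so $\vartheta(\chi q)'\to0$ uniformly by (A.7). Almost everywhere, $B'$ is either $A_n'$ or $(\chi q)'$. Hence, for large $n$, $G_{kl}(p)=p-\vartheta B(p)$ is a CDF, and $G_{kl}\le H_n$.

Three estimates control $\|B\|$.

- Outside $I^\circ$, the integral of $A_n'^2$ tends to 0, because $A_n'$ converges in $L^2$.
- On $I\setminus I^\circ$, the integral of $(\chi q)'^2$ is $O(t^{2\kappa}+\tau^{-2})=o(1)$.
- On $I^\circ$, the integral of $\psi'^2$ is $O(\log^3(1/t))=o(\tau^2)$.

Therefore $\limsup\|B\|\le\lim\|A_n\|_*=\|A\|_*$. The remaining condition of Lemma 2 follows from the first estimate and the uniform convergence of $\vartheta(\chi q)'$. So the power of $\phi_n$ tends to 0 under each of the $K^2$ alternatives $G_{kl}$.

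*Step 3: comparison of heights.* Use the coupling (A.1), with $G=G_{kl}$ and $H=H_n$. Then $y^G\ge y^H$ everywhere, with equality outside $I$.

Let $\Omega_1$ be the event that $|u(p)|\le\gamma\psi(p)/4$ whenever $\bar p\ge t$. Apply (A.2) on the blocks $2^it\le\bar p\le2^{i+1}t$ and sum over $i\ge0$. This gives $\mathrm{pr}(\Omega_1^c)\le C_1\gamma^{-2}$, with $C_1$ an absolute constant.

By (A.7), $G(p)-p$ and $H(p)-p$ are $o(\bar p)$ uniformly on $I^\circ$. So, for large $n$, $\psi\circ G$ and $\psi\circ H$ are defined and at most $2\psi$ there. On $\Omega_1$ and for $p\in I^\circ$,
$$y^G+y^H=\tau(q+A_n)+u\circ G+u\circ H\ge\gamma\psi-\gamma\psi/2-\gamma\psi/2=0 .$$
Together with $y^G\ge y^H$, this gives $y^G\ge|y^H|$ on $I^\circ$. If in addition $y^H\ge0$ on $I\setminus I^\circ$, then $|y^G|\ge|y^H|$ on all of $(0,1)$.

*Step 4: choice of $k$ and $l$.* Let $\Omega_2$ be the event that $y^H\ge0$ on $I\setminus I^\circ$ for some pair $(k,l)$. Uniformly for $x\in[1,2^{K+1}]$, we have $\tau t^{-1/2}A_n(tx)\to0$ and $H(tx)/t\to x$. Since $t\to0$ and $nt\to\infty$, the tail empirical process $t^{-1/2}u(t\,\cdot)$ converges weakly to Brownian motion on compact intervals. By (A.1), so does $t^{-1/2}y^H(t\,\cdot)$ on $[1,2^{K+1}]$. The same holds at the right endpoint. Hence $\limsup\mathrm{pr}(\Omega_2^c)\le2\pi_K$, where $\pi_K$ is the probability that none of the events
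$$\{W>0\text{ on }[2^k,2^{k+1}]\},\qquad1\le k\le K,$$
occurs.

These events have a common positive probability. So infinitely many of them occur with positive probability, and then with probability 1 by the Brownian zero–one law. Thus $\pi_K\to0$.

On $\Omega_1\cap\Omega_2$, the value of $\phi_n$ at the sample from $H_n$ is at most the sum of its values at the samples from the $G_{kl}$. The upper limit of its power under $H_n$ is therefore at most $C_1\gamma^{-2}+2\pi_K$. Let $\gamma$ and $K$ tend to infinity. $\square$

### A.4. Proof of Proposition 4

Let $0<r<\|A\|_*^2$. Under (G), $\mu=o(\tau)$ and $\delta\tau=N^{1/2}\vartheta\to0$. By Proposition 2(a) with $x=r\tau^2/2$, the critical value of $\mathcal C_N$ at level $\alpha_n(r)$ is at most $(r+o(1))\tau^2$.

For a fixed power of two $N_0$, let $s(N_0)$ be the minimum of $\|g\|^2$ subject to $g\ge|A|$ at the multiples of $1/N_0$. These numbers increase with $N_0$ and are at most $\|A\|_*^2$. Any weak limit point of the minimizers dominates $|A|$ at all dyadic points, and hence everywhere. By weak lower semicontinuity of the norm and Lemma 1, $s(N_0)\uparrow\|A\|_*^2$. Choose $N_0$ with $s(N_0)>r$.

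By (A.1), $y^{H_n}/\tau\to A$ uniformly in probability. Formula (2.1) shows that $\mathcal C_{N_0}$ is a continuous function of the bars, homogeneous of degree 2. So $\mathcal C_{N_0}/\tau^2\to s(N_0)$ in probability. Finally, $\mathcal C_N\ge\mathcal C_{N_0}$ for $N\ge N_0$ by (A.3). The power therefore tends to 1. $\square$

### A.5. Proof of Proposition 5

For $d^*>d$, the difference $\mathcal P_{d^*}-\mathcal P_d$ is a sum of squared bars. Raising the heights therefore cannot decrease $d_a$, and so cannot decrease $\mathcal P_{d_a}$. It cannot decrease $\mathcal M$ either, and $\mathcal P_{d_0}=\mathcal P_{N-1}\ge\mathcal P_{d_a}$. Hence $\mathcal P_R$ is nondecreasing in the heights.

Take the level $\alpha_n(r)$. Both $\mathcal M^2$ and $\mathcal P_R$ are at least the square of the bar at $1/2$. The two bars at $1/4$ and $3/4$ have a sum with null variance $8/3$. If this sum exceeds $2a^{1/2}$, then $\mathcal P_3-\mathcal P_1>2a$ and $d_a>1$. Cramér's moderate deviation theorem for bounded summands now yields
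$$m^2\ge(r-o(1))\tau^2,\qquad c\ge(r-o(1))\tau^2,\qquad a\ge(2r/3-o(1))\tau^2 .$$

Under (G), $|H_n(p_j)-p_j|\le\vartheta\|A_n\|\sigma_j=o(\bar p_j)$ uniformly in $j$. Applying (A.2) on $O(\log N)$ dyadic blocks gives
$$\max_j|u(H_n(p_j))|/\sigma_j=O_P((\log N)^{1/2})=o_P(\tau).$$
Also $|A_n-A|/\sigma\le\|A_n-A\|$. So $\mathcal M\le\tau\{\sup|A/\sigma|+o_P(1)\}$ under $H_n$.

If $r>\frac32\sup(A/\sigma)^2$, then $\mathcal M^2<\min(a,m^2,c)$ with probability tending to 1. On that event $R=1$ and the test accepts. $\square$

### A.6. Proof of Proposition 6

Use (A.1), and let $J_0=\{j:Z_j\,\mathrm{CC}(p_j)\le0\}$. If $j\in J_0$ and $Z_j>0$, then $H(p_j)\ge p_j$, so $0<y_j\le u(p_j)$. If $j\in J_0$ and $Z_j<0$, then similarly $u(p_j)\le y_j<0$. Thus $|y_j|\le|u(p_j)|$ on $J_0$.

By (A.3), for all $J\subset J_0$, $\mathcal C_N(J)$ is at most the statistic computed from $u$. That statistic has the null distribution of $\mathcal C_N$. $\square$

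### A.7. Proof of Proposition 7

**Part (a).** Along any path, the observations have bounded fourth moments, mean $\vartheta\langle A_n,\rho_1\rangle$ and second moment $1+2^{1/2}\vartheta\langle A_n,\rho_2\rangle$. The sampling errors in these two moments and in $\hat F_n$ are $O_P(n^{-1/2})=o_P(\vartheta)$. A Taylor expansion of $\Phi$ therefore gives
$$\tilde y_j/\tau\to(\Pi A)(p_j)\quad\text{in probability}. \tag{A.8}$$

Let $r>e_N[A]$. The form $z'\Sigma^{-1}z$ is the least squared norm of an interpolant of $z$ in $\mathcal H_0$. Perturb a minimizing $z$ so that all constraints become strict, and approximate its interpolant by a Lipschitz function. This gives a Lipschitz $B\in\mathcal H$ with $\|B\|^2<r$ and $|(\Pi B)(p_j)|>|(\Pi A)(p_j)|$ for all $j$.

By (A.8), in any coupling the heights under $p-\vartheta B(p)$ exceed those under $H_n$ with probability tending to 1. Lemma 2 gives the upper bound on the slope.

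For attainment, work first under the null hypothesis. Put $x_j=\Phi^{-1}(p_j)$ and fix $K,\epsilon>0$. For large $n$ we have two estimates.

- The bound $|\bar X|+|S-1|\le K\vartheta$ fails with probability at most $\exp(-c_1K^2\tau^2)$, where $c_1>0$ is absolute.
- The oscillation of $\hat F_n-\Phi$ over intervals of length $O(K\vartheta)$ around the $x_j$ exceeds $\epsilon\vartheta$ with probability at most $\exp(-c_2n\vartheta)$, where $c_2=c_2(K,\epsilon,N)>0$. This follows from Bernstein's inequality at finitely many points and monotonicity between them.

Since $K$ and $\epsilon$ are arbitrary and $n\vartheta/\tau^2\to\infty$, the vector $\tilde y/\tau$ is exponentially equivalent, at speed $\tau^2$, to the vector with coordinates
$$\frac1{\tau n^{1/2}}\sum_{i=1}^n\Big[p_j-I(X_i\le x_j)-\varphi(x_j)\{X_i+x_j(X_i^2-1)/2\}\Big].$$
The summands are centred, with covariance $\Sigma$ and a moment generating function finite near 0. By the moderate deviation principle, the critical value of $\tilde y'\Sigma^{-1}\tilde y$ at level $\alpha_n(r)$ is at most $(r+o(1))\tau^2$. The same bound holds for the smaller statistic $e_N(\tilde y)$.

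The function $e_N$ is lower semicontinuous and homogeneous of degree 2. By (A.8), the power tends to 1 when $r<e_N[A]$.

**Part (b).** The limit follows from the weak compactness argument of Section A.4.

For the last claim, note that projection changes $b$ by a quadratic polynomial, and that the sign of $A$ is irrelevant. We may thus assume that $A=\Pi A\ne0$ and that $b'$ is convex.

Write $\check g=g\circ\Phi$. For $g\in\mathcal H$, integration by parts gives $\langle g,A\rangle=\int\check g\,b'\,dx$, as a limit over suitable expanding intervals. The boundary terms vanish along such intervals because $|g|\le\|g\|\sigma$, while $\liminf\sigma|A'|=0$ at both endpoints. In the same way, $g\in\mathcal H_0$ means
$$\int\check g\,dx=\int x\check g\,dx=0 .$$
So every nonzero element of $\mathcal H_0$ changes sign at least twice.

Suppose $\check A$ had three zeros. It also vanishes at $\pm\infty$, so by Rolle's theorem $b$ would have four zeros and $b'$ three. A convex function with three zeros is nonnegative, so $b$ would be nondecreasing. Being orthogonal to 1 and $x$ under $\varphi$, it would vanish, a contradiction. Hence $\check A$ has exactly two zeros.

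If $g\in\mathcal H_0$ and $|g|\ge|A|$, then $\check g$ can vanish only at these two points, so it changes sign at both. Replacing $g$ by $-g$ if necessary, we get $(g-A)A\ge0$.

Let $h$ be $b'$ minus the affine function that agrees with it at the two zeros. Then $h\le0$ between them and $h\ge0$ outside. So $\check Ah$ has constant sign, and it is nonnegative because its integral is $\|A\|^2$. Therefore
$$\langle g-A,A\rangle=\int(\check g-\check A)\,h\,dx\ge0,$$
which gives $\|g\|\ge\|A\|$. Equality holds at $g=A$. $\square$
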